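# A Round Hierarchy for Distribution Simulation Under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—In distribution simulation under local differential privacy (LDP), Alice sees the independent data of $n$ users and Bob sees only their privatized messages. With no other shared randomness, they must output a pair $(U,V)$ whose law is close to a given target. Asoodeh showed that a non-interactive $\varepsilon$-LDP mechanism can succeed only if the hypercontractivity coefficient of the target is at most $\big(\frac{e^\varepsilon-1}{e^\varepsilon+1}\big)^2$. We show that hypercontractivity can underestimate the required $\varepsilon$ without bound, and that one missing round of interaction can be the cause. For all $r\ge1$, $\varepsilon_0>0$ and $\varepsilon<\infty$, we give a finite target that satisfies every forward and reverse hypercontractive inequality of $\varepsilon_0$-randomized response on a uniform bit. It is simulated exactly by $r+1$ rounds of $\varepsilon_0$-LDP messages. Yet every protocol with $r$ rounds of pure $\varepsilon$-LDP messages has total variation error at least $0.99$, however many users take part. For fixed $\varepsilon_0$ and large alphabets, our targets need a per-message budget of order $r^{-1}\log\log|\mathcal V|$ in $r$ rounds, the largest order possible at constant error. On countable alphabets, the budget needed for vanishing error can be infinite.**

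## I. Introduction

Two parties who observe correlated sequences can generate some joint distributions without communicating, but not others. The study of this question goes back to Gács and Körner [2] and Witsenhausen [3]. The standard impossibility proofs compare a measure of correlation of the target with that of the source. Such measures include the maximal correlation, the hypercontractivity coefficient $s(U;V)$, and the hypercontractivity ribbon used by Kamath and Anantharam [4].

Asoodeh [1] considered sources consisting of the inputs and outputs of a non-interactive $\varepsilon$-LDP mechanism. He showed that every simulable target satisfies
$$s(U;V)\le\Upsilon_\varepsilon^2,\qquad \Upsilon_\varepsilon:=\frac{e^\varepsilon-1}{e^\varepsilon+1}.\tag{1}$$
The underlying contraction inequality is developed in [5]. For doubly symmetric binary targets, (1) gives the exact privacy budget. This raises two questions. Can a bound of this kind approximate the budget of a general target? And does it matter that the mechanism is non-interactive?

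In statistical problems, interaction is known to save samples. Kasiviswanathan et al. [6] separated non-interactive from interactive LDP, Acharya et al. [7] separated private from public coins, and Joseph et al. [8] separated sequential from full interaction. The closest result to ours is due to Joseph, Mao and Roth [9], who used pointer chasing to obtain an exponential gap in sample complexity between $r$ and $r+1$ rounds. On a finite domain, enough users make up for the lack of interaction in these problems, because one round then learns the data distribution. In distribution simulation, the number of users is unlimited from the outset.

In this work, we show that each round nevertheless adds power that neither more users nor any fixed increase of the budget can replace. For every $r$, every $\varepsilon_0>0$ and every large $m$, Theorem 1 gives a target in which Bob outputs $(r+1)m$ bits. It is simulated exactly in $r+1$ rounds at budget $\varepsilon_0$. In $r$ rounds, the error stays above $1-e^{-\sqrt m}$ for all per-message budgets up to
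$$\frac{\ln m}{8r}-\ln\frac{12}{\Upsilon_{\varepsilon_0}}.$$
The leading term is optimal within a factor of $16$, since at budget $\frac2r\ln m+O(1)$ the users can simply transmit Bob's entire output (Proposition 1).

The case $r=1$ contains the model of [1]. It yields two targets with exactly the same ribbon, of which one needs budget $\varepsilon_0$ and the other needs an arbitrarily large budget (Corollary 1). Hence no refinement of (1) that depends only on the ribbon can approximate the true budget. The general results of [10]–[12] bound the number of samples needed for approximate simulation from a fixed finite source. Our lower bound is uniform over all LDP sources, on all alphabets.

The main difficulty is that Alice may encode her output in the data in any way, using any number of users. To handle this, we reveal the users in order and mark the time at which each party's output first becomes predictable. If the two times differ, a cut between them makes the outputs conditionally independent while both remain unpredictable. A two-source extractor then rules out the correlation required by the target. If the two times meet at one user, privacy lets us disconnect that user at the cost of a single factor $e^\varepsilon$.

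Several ingredients are borrowed. The extraction property of random functions is due to Chor and Goldreich [13], and extractors were used for privacy lower bounds in [14]. Breaking dependence by revealing one side of each coordinate is familiar from parallel repetition [15]. The last step of our proof is a form of round elimination [16].

**Notation.** We write $[n]=\{1,\dots,n\}$ and $X_S=(X_i)_{i\in S}$, and define $X_{\le i}$ and $X_{>i}$ accordingly. Total variation distance is $\mathsf{TV}$, and $\mathsf{DSBS}(\rho)$ is the law of two uniform signs with correlation $\rho$. Data and messages take values in standard Borel spaces. Statements about conditional probabilities hold almost surely.

## II. Preliminaries and Problem Formulation

### A. Hypercontractivity

For a pair $(U,V)$ on finite alphabets, $s(U;V)$ is the supremum of $D(Q_V\|P_V)/D(Q_U\|P_U)$ over $Q_U\ne P_U$. Here $Q_V$ is the image of $Q_U$ under $P_{V|U}$.

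The *ribbon* $\mathcal R(U;V)$ consists of the pairs $p,q\ge1$ for which
$$\mathbb E[f(U)g(V)]\le\|f(U)\|_p\|g(V)\|_q\tag{2}$$
holds for all positive $f,g$, together with the pairs $p,q\le1$ for which the reverse inequality holds. The ribbon of $\mathsf{DSBS}(\rho)$ is $\{(p,q):(p-1)(q-1)\ge\rho^2\}$ [4], [17]. The inclusion $\mathcal R(X;Y)\subseteq\mathcal R(U;V)$ is necessary for simulating $P_{UV}$ from $P_{XY}$ [4], and it implies $s(U;V)\le s(X;Y)$ [18]. The latter inequality is quoted as a necessary and sufficient condition in [1, eq. (5)], but only its necessity is used there.

### B. Interactive Local Differential Privacy

A kernel $\mathsf K$ is $\varepsilon$-LDP if $\mathsf K(\cdot|x)\le e^\varepsilon\mathsf K(\cdot|x')$ for all $x,x'$. An example is $\varepsilon$-*randomized response*, which multiplies a sign by an independent sign of mean $\Upsilon_\varepsilon$.

**Definition 1.** *An $(r,\varepsilon)$-protocol has any finite number $n$ of users, with independent data $X_1,\dots,X_n$. In round $t\in[r]$, the users independently draw and send messages*
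$$Y_{t,i}\sim\mathsf K_{t,i}(\cdot\,|X_i,\Pi_{t-1}),\qquad i\in[n].$$
*Here $\Pi_t$ consists of all messages of the first $t$ rounds, and $\Pi_0$ is empty. Each kernel is $\varepsilon$-LDP in $X_i$ for every value of $\Pi_{t-1}$.*

A user may stay silent by sending a constant, or may spend the full budget $\varepsilon$ in every round. The model of [1] is the case $r=1$ with identical data laws and identical kernels.

Call a pair $(X,Y)$ *$\varepsilon$-bounded* if its density with respect to $P_X\times P_Y$ lies in $[e^{-\varepsilon},e^\varepsilon]$. This notion is symmetric, and it holds for the input and output of any $\varepsilon$-LDP kernel. Conditioning independent pairs on their second coordinates leaves their first coordinates independent. Induction on $t$ therefore gives the following.

**Fact 1.** *Given $\Pi_{t-1}$, the pairs $(X_i,Y_{t,i})$, $i\in[n]$, are independent and $\varepsilon$-bounded.*

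### C. Problem Formulation

**Definition 2.** *Given a protocol, Alice outputs a function of $X^n$ and Bob outputs a function of $\Pi_r$. Each may use independent private randomness. The error is the total variation distance between the law of their outputs and the target. A target is $(r,\varepsilon)$-simulable if $(r,\varepsilon)$-protocols achieve arbitrarily small error.*

As in [1, Definition 2], Alice's output does not depend on the messages. The data laws and the kernels may be tailored to the target and to the desired error.

**Question:** If a target is $(r+1,\varepsilon_0)$-simulable, how large must $\varepsilon$ be for an $(r,\varepsilon)$-protocol to approximate it?

## III. Main Results

Fix integers $r\ge1$ and $m\ge\max\{r,4\}$. Let $\mathcal A=\{\pm1\}^m$ and $\mathcal Z=\bigcup_{t=1}^r\{\pm1\}^{tm}$. Our target is built from functions $h_1,\dots,h_m:\mathcal A\times\mathcal Z\to\{\pm1\}$. For $J\subseteq[m]$ and $a\in\mathcal A^m$, put
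$$h_J(a,z)=\prod_{j\in J}h_j(a_j,z).$$
We need each nonempty product to be a two-source extractor. The probabilistic method supplies such functions, as in [13].

**Lemma 1.** *There exist $h_1,\dots,h_m$ with the following property. Let $J\neq\emptyset$ and $j=\min J$. Let $(\alpha,A)$ and $(\beta,Z)$ be independent, with $\alpha,\beta\in\{-1,0,1\}$, $A\in\mathcal A^m$ and $Z\in\mathcal Z$. Then*
$$\big|\mathbb E[\alpha\beta\,h_J(A,Z)]\big|\le4m\,c^{1/5},$$
*where*
$$c=\frac12\sum_{a\in\mathcal A}\Pr(\alpha\ne0,A_j=a)^2+\frac12\sum_{z\in\mathcal Z}\Pr(\beta\ne0,Z=z)^2 .$$

*Proof.* Choose all values of all the functions independently and uniformly. An *array of size $\ell$* consists of a nonempty set $J$ and sequences $(\alpha_k,a^k)_{k\le\ell}$ and $(\beta_l,z^l)_{l\le\ell}$. Call it *proper* if the entries $a^k_{\min J}$ with $\alpha_k\neq0$ are distinct and the $z^l$ with $\beta_l\ne0$ are distinct. For a proper array,
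$$\Sigma=\sum_{k,l}\alpha_k\beta_l\,h_J(a^k,z^l)$$
is a sum of at most $\ell^2$ independent uniform signs. Hoeffding's inequality gives $\Pr(|\Sigma|>3m\ell^{3/2})\le2e^{-9m^2\ell/2}$. The number of arrays of size $\ell$ is at most
$$2^m\big(9\cdot2^{m^2+rm+1}\big)^\ell\le2^{3m^2\ell}.$$
By a union bound over all arrays and all $\ell\ge1$, we can fix the functions so that $|\Sigma|\le3m\ell^{3/2}$ for every proper array.

Now form an array from $\ell$ independent copies of $(\alpha,A)$ and $\ell$ independent copies of $(\beta,Z)$. It is improper with probability at most $\ell^2c$. The variable $\Sigma/\ell^2$ lies in $[-1,1]$ and has mean $\mathbb E[\alpha\beta h_J(A,Z)]$. This mean is therefore at most $3m\ell^{-1/2}+\ell^2c$ in absolute value. For $c>0$, taking $\ell=\lceil c^{-2/5}\rceil$ gives the bound $(3m+4)c^{1/5}$. The case $c=0$ is trivial. ∎

We fix these functions for the rest of the paper.

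**Definition 3.** *Let $0<\rho<1$. The target $P^{(m)}$ is the law of the following pair. Alice's part $U=(B_{t,j},A_{t,j})_{t\in[r],j\in[m]}$ is uniform on $(\{\pm1\}\times\mathcal A)^{rm}$. Bob's part is $V=(V_0,\dots,V_r)$ with $V_t\in\{\pm1\}^m$, and we write $Z_t=(V_0,\dots,V_t)$. The block $V_0$ is uniform and independent of $U$, and*
$$V_{t,j}=N_{t,j}\,B_{t,j}\,h_j(A_{t,j},Z_{t-1}),\qquad t\in[r],\ j\in[m],\tag{3}$$
*where the $N_{t,j}$ are independent signs of mean $\rho$, independent of $(U,V_0)$.*

Thus each block of $V$ gives noisy answers to a query determined by the earlier blocks.

**Theorem 1.** *Let $r\ge1$, $\varepsilon_0>0$, $\rho=\Upsilon_{\varepsilon_0}$ and $m\ge(12/\rho)^{8r}$. The target $P^{(m)}$ has uniform marginals and the following properties.*

*(i) It is simulated with zero error by an $(r+1,\varepsilon_0)$-protocol with i.i.d. data, in which each user sends one bit in total.*

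*(ii) Its ribbon contains that of $\mathsf{DSBS}(\rho)$. In particular, $s(U;V)\le\Upsilon_{\varepsilon_0}^2$.*

*(iii) Every $(r,\varepsilon)$-protocol with*
$$0\le\varepsilon\le\frac{\ln m}{8r}-\ln\frac{12}{\rho}\tag{4}$$
*has error at least $1-e^{-\sqrt m}$.*

*Proof.* For (i), take groups $0,\dots,r$ of $m$ users each, with data uniform on $\{\pm1\}\times\mathcal A$. In round $1$, group $0$ sends fair coins, which form $V_0$. In round $t+1$, user $j$ of group $t$ applies $\varepsilon_0$-randomized response to $B_{t,j}h_j(A_{t,j},Z_{t-1})$. Alice outputs the data of groups $1,\dots,r$, and Bob outputs the messages.

For (ii), we use the standard two-function induction [19]. List the pairs $((B_{t,j},A_{t,j}),V_{t,j})$ in lexicographic order of $(t,j)$ as $(U_i,W_i)$, $i\in[rm]$. Condition on $V_0$ and on the pairs before the $i$th. Then $(B_{t,j}h_j(A_{t,j},Z_{t-1}),V_{t,j})$ has law $\mathsf{DSBS}(\rho)$ and is independent of the uniform variable $A_{t,j}$. In particular, $W_i$ is conditionally uniform, so $V$ is uniform.

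Let $p,q\ge1$ belong to the ribbon of $\mathsf{DSBS}(\rho)$. Averaging over $A_{t,j}$ and applying Jensen's inequality shows that the conditional law of $(U_i,W_i)$ satisfies (2). Put
$$f_i=\|f(U_{\le i},\cdot)\|_p,\qquad g_i=\|g(V_0,W_{\le i},\cdot)\|_q,$$
with norms taken under the uniform law of the remaining coordinates. Then $\mathbb E[f_ig_i]\le\mathbb E[f_{i-1}g_{i-1}]$, and so
$$\mathbb E[f(U)g(V)]\le\|f\|_p\,\mathbb E[g_0]\le\|f\|_p\|g\|_q.$$
For $p,q\le1$, all these inequalities reverse.

Part (iii) is proved in Section IV. ∎

**Example 1.** For $r=1$, the target is the joint law of data and transcript when each user reports one noisy hash bit and a common seed selects the hash functions. Similar reports are used in frequency estimation [20]. The first round only supplies the seed. So even coins shared by the users and Bob, and hidden from Alice, can reduce the required budget without bound.

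The next proposition shows that (4) has the best possible order.

**Proposition 1.** *Let $P_{UV}$ be any finite target, $0<\eta<1$ and $b=\lceil\log_2(|\mathcal V|/\eta)\rceil$. If $\varepsilon\ge\frac2r\ln\frac b\eta+\ln4$, then some $(r,\varepsilon)$-protocol has error at most $2\eta$.*

*Proof.* Let $b$ users hold uniform signs. By rounding probabilities, choose a map $\phi$ into the support of $P_V$ such that the law of $\phi(X^b)$ is within $|\mathcal V|2^{-b}\le\eta$ of $P_V$. Alice samples from $P_{U|V=\phi(X^b)}$. Each user applies $\varepsilon$-randomized response in every round. Bob decodes each sign by majority and applies $\phi$. A given sign is flipped in at least half of the rounds with probability at most $2^re^{-\varepsilon r/2}\le\eta/b$. A union bound completes the proof. ∎

For $P^{(m)}$ we have $\log_2|\mathcal V|=(r+1)m$. The budget needed for error $1/2$ in $r$ rounds therefore lies between
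$$\frac{\ln\ln|\mathcal V|}{8r}-O_{\varepsilon_0}(1)\qquad\text{and}\qquad\frac{2\ln\ln|\mathcal V|}{r}+O(1),$$
and the upper bound holds for every target with the same $|\mathcal V|$.

We now return to the non-interactive model of [1], where $\mathsf{DSBS}(\Upsilon_{\varepsilon_0})$ needs budget exactly $\varepsilon_0$.

**Corollary 1.** *For all $\varepsilon_0>0$ and $\varepsilon<\infty$, there is a finite target with the same ribbon and the same hypercontractivity coefficient as $\mathsf{DSBS}(\Upsilon_{\varepsilon_0})$ for which every $(1,\varepsilon)$-protocol has error at least $0.99$.*

*Proof.* Take $r=1$ and $m$ satisfying (4), and append an independent $\mathsf{DSBS}(\rho)$ pair to $P^{(m)}$. One more step of the induction in (ii) shows that the new ribbon contains that of $\mathsf{DSBS}(\rho)$. Functions of the appended pair alone give the opposite inclusion. Discarding this pair does not increase the error, so (iii) applies. ∎

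On countable alphabets, a single target defeats all budgets.

**Corollary 2.** *For all $r\ge1$ and $\varepsilon_0>0$, there is a target on countable alphabets that is $(r+1,\varepsilon_0)$-simulable but is not $(r,\varepsilon)$-simulable for any finite $\varepsilon$.*

*Proof.* Let $M,M'$ be independent, with law $\nu_m\propto m^{-2}$ on the integers $m\ge(12/\rho)^{8r}$. Independently, draw $(U^{(m)},V^{(m)})\sim P^{(m)}$ for each such $m$. The target is the law of
$$\big((M,U^{(M)}),\ (M',V^{(M')})\big).$$
To simulate it, run the protocols of (i) for all $m\le m^*$ in parallel on disjoint users. Alice and Bob draw $M$ and $M'$ privately. The error is at most $2\Pr(M>m^*)$, which tends to $0$.

Suppose that an $(r,\varepsilon)$-protocol has error $\eta$. Choose $m$ satisfying (4) and $\nu_m^2>e^{-\sqrt m}$. Let each party keep its second component if its first equals $m$, and output a fixed symbol otherwise. These maps send the target to a law that dominates $\nu_m^2P^{(m)}$. Hence the modified protocol simulates $P^{(m)}$ with error at most $1-\nu_m^2+\eta$. By (iii), $\eta\ge\nu_m^2-e^{-\sqrt m}$. This bound is positive and does not depend on the protocol. ∎

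## IV. The Cost of a Missing Round

In this section, we prove Theorem 1(iii). Assume (4), which is equivalent to $m\ge(12e^\varepsilon/\rho)^{8r}$, and set
$$\kappa=\tfrac14e^{-2\varepsilon},\qquad L=\big\lceil960\,e^{4\varepsilon}/\rho^2\big\rceil.$$
In Lemmas 2–4, $(X_i,Y_i)$, $i\in[n]$, are arbitrary independent $\varepsilon$-bounded pairs.

We start with a crude hypercontractive estimate. It follows the method of Ricard and Xu, and uses their inequality [21, Theorem 1]:
$$(\mathbb Ef)^2+(p-1)\|f-\mathbb Ef\|_p^2\le\|f\|_p^2,\qquad1<p\le2.\tag{5}$$

**Lemma 2.** *Every event $E$ determined by $X^n$ satisfies $\mathbb E[\Pr(E|Y^n)^2]\le\Pr(E)^{1+\kappa}$. The same holds with $X^n$ and $Y^n$ exchanged.*

*Proof.* Consider one pair, with density $w$. Let $\mathsf Tf=\mathbb E[f(X)|Y]$ and $\mathsf T_0f=\mathsf Tf-\mathbb Ef$. The kernel $w-e^{-\varepsilon}$ is nonnegative and integrates to $1-e^{-\varepsilon}$ in each variable. It acts as $\mathsf T$ on functions of mean zero, so $\|\mathsf T_0\|_{2\to2}\le1-e^{-\varepsilon}$. Also $\|\mathsf T_0\|_{1\to2}\le\|w-1\|_\infty\le e^\varepsilon$.

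For $p=2/(1+\kappa)$, Riesz–Thorin interpolation gives
$$\|\mathsf T_0\|_{p\to2}^2\le e^{-2(1-\kappa)e^{-\varepsilon}+2\kappa\varepsilon}\le e^{-6\kappa e^\varepsilon+2\kappa\varepsilon}\le e^{-6\kappa}\le\frac{1-\kappa}{1+\kappa}=p-1.$$
By (5),
$$\|\mathsf Tf\|_2^2=(\mathbb Ef)^2+\|\mathsf T_0(f-\mathbb Ef)\|_2^2\le\|f\|_p^2.$$
Since $p\le2$, this extends to independent pairs by Minkowski's inequality. Take $f=\mathbf 1_E$. ∎

The next lemma is the cut described in the introduction.

**Lemma 3.** *Let $S,T\subseteq[n]$ be disjoint, and suppose that $X_i$ is independent of $Y_i$ for each $i\notin S\cup T$. In the notation of Lemma 1, let $(\alpha,A)$ now be a function of $X^n$ and $(\beta,Z)$ a function of $Y^n$. Suppose that, for $j=\min J$ and all $a,z$,*
$$\Pr(\alpha\neq0,A_j=a\,|\,X_S)\le\lambda,\qquad\Pr(\beta\ne0,Z=z\,|\,Y_T)\le\lambda.$$
*Then $|\mathbb E[\alpha\beta\,h_J(A,Z)]|\le4m\lambda^{\kappa/5}$.*

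*Proof.* Given $(X_S,Y_T)$, the sequences $X^n$ and $Y^n$ are independent. So Lemma 1 applies conditionally, with a random value of $c$. Fixing $X_S$ and applying Lemma 2 to the remaining pairs gives
$$\mathbb E\sum_a\Pr(\alpha\ne0,A_j=a\,|\,X_S,Y_T)^2\le\mathbb E\sum_a\Pr(\alpha\ne0,A_j=a\,|\,X_S)^{1+\kappa}\le\lambda^\kappa.$$
The symmetric bound holds for $Z$. Thus $\mathbb E[c]\le\lambda^\kappa$, and Jensen's inequality completes the proof. ∎

For $b,y\in\{\pm1\}^m$, $a\in\mathcal A^m$ and $z\in\mathcal Z$, define the score
$$\Gamma(b,a;z,y)=\frac1m\sum_{j=1}^my_jb_jh_j(a_j,z).$$
The following lemma is the main step. It says that one round cannot produce both an unpredictable query $Z$ and good answers $R$ to that query.

**Lemma 4.** *Let $d$ be an integer with $\ln m\le d\le\rho^2m/30$, and put $\delta=e^{-Ld}$. Let $(B,A)$ and an event $E$ be determined by $X^n$. Let $(Z,R)$ and an event $F$ be determined by $Y^n$. Suppose that*
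$$\Pr(E,A_j=a)\le\delta,\qquad\Pr(F,Z=z)\le\delta$$
*for all $j,a,z$. Then $\Gamma=\Gamma(B,A;Z,R)$ satisfies*
$$\Pr(E,F,\Gamma\ge\rho/2)\le3e^{-d}.$$

*Proof.* We proceed in four steps.

*Step 1: The time at which an output becomes predictable.* For each $z$, let $\tau_z$ be the first $i$ for which the martingale $\Pr(F,Z=z\,|\,Y_{\le i})$ exceeds $\sqrt\delta$, with $\tau_z=\infty$ if there is none. On $F$, put $\tau=\tau_Z$. Then $\tau\in[n]$, because the martingale of the realized value starts at most at $\delta$ and ends at $1$. For all $0\le i\le n$ and all $z$,
$$\Pr(F,Z=z,\tau>i\,|\,Y_{\le i})\le\sqrt\delta,\tag{6}$$
$$\Pr(F,Z=z,\tau\le i\,|\,Y_{>i})\le\Pr(\tau_z\le i)\le\sqrt\delta.\tag{7}$$
Here (6) follows from the definition of $\tau_z$. In (7), we used that $\{\tau_z\le i\}$ is independent of $Y_{>i}$, and then Doob's maximal inequality.

Define $\sigma_j$ on $E$ in the same way, using the martingales $\Pr(E,A_j=a\,|\,X_{\le i})$. It satisfies the analogues of (6) and (7). All these bounds depend only on the marginal laws of $X^n$ and $Y^n$.

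*Step 2: A partition of the users.* Let $\eta=e^{-4d/\kappa}$, and write $F_I=F\cap\{\tau\in I\}$. We partition $[n]$ into at most $3/\eta$ intervals so that $\Pr(F_I)\le\eta$ whenever $|I|>1$. To do so, scan from left to right. When the accumulated mass first exceeds $\eta$, say at $i$, close the current interval before $i$, make $\{i\}$ an interval, and restart. There are fewer than $1/\eta$ restarts.

For each $j$, Lemma 2 and two applications of the Cauchy–Schwarz inequality give
$$\sum_{|I|>1}\Pr(E,\sigma_j\in I,F_I)\le\sum_{|I|>1}\Pr(E,\sigma_j\in I)^{1/2}\Pr(F_I)^{(1+\kappa)/2}\le\eta^{\kappa/2}=e^{-2d}.$$

We associate an event $E_I$ and a law $\Pr_I$ with each interval:

- If $|I|>1$, let $E_I=E\cap\{\sigma_j\notin I\text{ for all }j\}$ and $\Pr_I=\Pr$.
- If $I=\{i\}$, let $E_I=E$. Obtain $\Pr_I$ by replacing the law of $(X_i,Y_i)$ with the product of its marginals.

In both cases $\Pr\le e^\varepsilon\Pr_I$. Under $\Pr_I$ the pairs are still independent and $\varepsilon$-bounded, and the marginal laws of $X^n$ and $Y^n$ are unchanged. We obtain
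$$\Pr(E,F,\Gamma\ge\rho/2)\le me^{-2d}+e^\varepsilon\sum_I{\Pr}_I(E_I,F_I,\Gamma\ge\rho/2).\tag{8}$$

*Step 3: Cutting at an end of the interval.* Put $\xi_j=R_jB_jh_j(A_j,Z)$. We claim that, for every interval $I=\{i_1+1,\dots,i_2\}$ of the partition and every nonempty $J$,
$$\Big|\mathbb E_I\Big[\mathbf 1_{E_I}\mathbf 1_{F_I}\prod_{k\in J}\xi_k\Big]\Big|\le8m\,\delta^{\kappa/10}.\tag{9}$$
Let $j=\min J$, and split $E_I$ according to whether $\sigma_j\le i_1$. For each part $E'$, we apply Lemma 3 under $\Pr_I$ with
$$\alpha=\mathbf 1_{E'}\prod_{k\in J}B_k,\qquad\beta=\mathbf 1_{F_I}\prod_{k\in J}R_k,\qquad\lambda=\sqrt\delta.$$
On $F_I$ we have $i_1<\tau\le i_2$. The sets $S$ and $T$ are chosen as follows.

- For the part $\sigma_j\le i_1$, take $S=\{i>i_1\}$ and $T=\{i\le i_1\}$. The hypotheses follow from (7) for $\sigma_j$ and (6) for $\tau$.
- For the part $\sigma_j>i_1$ with $|I|>1$, the definition of $E_I$ forces $\sigma_j>i_2$. Take $S=\{i\le i_2\}$ and $T=\{i>i_2\}$, and use (6) for $\sigma_j$ and (7) for $\tau$.
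- For the part $\sigma_j>i_1$ with $I=\{i_2\}$, take $S=\{i\le i_1\}$ and $T=\{i>i_2\}$. The one remaining pair has independent coordinates under $\Pr_I$. Again use (6) for $\sigma_j$ and (7) for $\tau$.

Each of the two parts contributes at most $4m\delta^{\kappa/10}$, which proves (9).

*Step 4: Moments.* Expand $\Gamma^{2d}$ as an average of $m^{2d}$ monomials in the signs $\xi_j$. At most $(2d-1)!!\,m^d\le(dm)^d$ of them contain every index an even number of times. Inequality (9) applies to all the others. Hence
$$\mathbb E_I\big[\mathbf 1_{E_I}\mathbf 1_{F_I}\Gamma^{2d}\big]\le(d/m)^d\Pr(F_I)+8m\delta^{\kappa/10}.$$
By Markov's inequality, the right side of (8) is at most
$$me^{-2d}+e^\varepsilon\Big(\frac{4d}{\rho^2m}\Big)^d+\frac{24me^\varepsilon}{\eta}\Big(\frac4{\rho^2}\Big)^d\delta^{\kappa/10}.$$
We have $\max\{24,e^\varepsilon\}\le m\le e^d$ and $4d/(\rho^2m)\le e^{-2}$. So the first two terms are at most $e^{-d}$ each. The logarithm of the third is at most
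$$d\Big(3+16e^{2\varepsilon}+\frac4{\rho^2}-\frac{24e^{2\varepsilon}}{\rho^2}\Big)\le-d.\qquad∎$$

It remains to apply Lemma 4 once for each round, starting from the last. This will show that a successful protocol must take $V_0$ from a short list that is fixed before any message is sent.

*Proof of Theorem 1(iii).* Fix an $(r,\varepsilon)$-protocol. Add a silent user whose datum is Alice's private randomness, and a user with constant datum who sends Bob's private randomness in round $r$. The outputs are now deterministic functions of $X^n$ and $\Pi_r$. We denote their components by $B_{t,j},A_{t,j},V_t,Z_t$, as in Definition 3, and $\Pr$ refers to the protocol. Write $\Gamma_t=\Gamma(B_t,A_t;Z_{t-1},V_t)$.

Set
$$\Lambda=3L,\qquad\mu_t=\lceil2\sqrt m\rceil\Lambda^{r-t},\qquad\delta_t=e^{-2L\mu_t}.$$
Since $7\Lambda\le(12e^\varepsilon/\rho)^4$, assumption (4) gives $\sqrt m\ge7\Lambda^r$. It follows that
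$$\mu_0\le m/2,\qquad\ln m\le\mu_t\le\frac m{2\Lambda}\le\frac{\rho^2m}{60}\quad(t\in[r]).\tag{10}$$

*Alice's symbols remain unpredictable.* Call $a\in\mathcal A$ *heavy for $(t,j)$* if $\Pr(A_{t,j}=a)>e^{-m/2}$. There are at most $e^{m/2}$ such symbols. Let $E_0$ be the event that no $A_{t,j}$ is heavy for its own index.

Fix $(t,j)$, and put
$$\omega_{k,a}=\Pr(E_0,A_{t,j}=a\,|\,\Pi_k),\qquad C_k=\mathbb E\sum_a\omega_{k,a}^2.$$
Then $C_0\le e^{-m/2}$. Fact 1, Lemma 2 and Hölder's inequality give
$$C_k\le\mathbb E\sum_a\omega_{k-1,a}^{1+\kappa}\le C_{k-1}^{\kappa}.$$
Since $\kappa\ge1/\Lambda$ and $m/2\ge\mu_0$, we get $C_{t-1}\le e^{-\mu_{t-1}}=e^{-3L\mu_t}$.

Let $E_t$ be the event that $E_0$ holds and that, for every $j$, the realized symbol $a=A_{t,j}$ has $\omega_{t-1,a}\le\delta_t$. Markov's inequality and a union bound over $j$ give
$$\Pr(E_0\setminus E_t)\le me^{-3L\mu_t}/\delta_t=me^{-L\mu_t}\le e^{-\mu_r}.\tag{11}$$
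Once $\Pi_{t-1}$ is fixed, $E_t$ is determined by $X^n$, and $\Pr(E_t,A_{t,j}=a\,|\,\Pi_{t-1})\le\delta_t$ for all $j,a$.

*Bob's queries must be predictable.* We define lists $\mathcal L_t\subseteq\{\pm1\}^{(t+1)m}$, each determined by $\Pi_t$, by backward induction. Let $\mathcal L_r=\{Z_r\}$ and
$$\mathcal L_{t-1}=\big\{z\in\{\pm1\}^{tm}:\Pr(z\text{ is a prefix of a member of }\mathcal L_t\,|\,\Pi_{t-1})>\delta_t\big\}.$$
If $|\mathcal L_t|\le e^{\mu_t}$, then the conditional probabilities in this display sum to at most $e^{\mu_t}$. So $|\mathcal L_{t-1}|\le e^{\mu_t}/\delta_t\le e^{\mu_{t-1}}$. Thus $|\mathcal L_t|\le e^{\mu_t}$ for every $t$. In particular, $\mathcal L_0$ is a deterministic set of size at most $e^{m/2}$.

Condition on $\Pi_{t-1}$ and fix a positive integer $l\le e^{\mu_t}$. Let $F$ be the event that $\mathcal L_t$ has an $l$th member $(Z,R)$ in lexicographic order, where $R$ is the last block, and that $Z\notin\mathcal L_{t-1}$. Define $(Z,R)$ arbitrarily if there is no such member. Both $F$ and $(Z,R)$ are determined by the messages of round $t$. By the definition of $\mathcal L_{t-1}$, we have $\Pr(F,Z=z\,|\,\Pi_{t-1})\le\delta_t$ for every $z$.

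By Fact 1 and (10), Lemma 4 applies with $E=E_t$ and $d=2\mu_t$. Summing over $l$ and averaging over $\Pi_{t-1}$, we obtain
$$\Pr\big(E_t,\ \Gamma_t\ge\rho/2,\ Z_t\in\mathcal L_t,\ Z_{t-1}\notin\mathcal L_{t-1}\big)\le e^{\mu_t}\cdot3e^{-2\mu_t}\le3e^{-\mu_r}.\tag{12}$$

*The distinguishing event.* Let $\mathcal D$ be the set of output pairs for which no $A_{t,j}$ is heavy for its index, $V_0\notin\mathcal L_0$, and $\Gamma_t\ge\rho/2$ for all $t\in[r]$. If the protocol's output lies in $\mathcal D$, then $Z_r\in\mathcal L_r$ and $Z_0\notin\mathcal L_0$. So some $t$ has $Z_t\in\mathcal L_t$ and $Z_{t-1}\notin\mathcal L_{t-1}$. By (11) and (12),
$$\Pr(\mathcal D)\le4re^{-\mu_r}.$$

Under the target, each $A_{t,j}$ and $V_0$ is uniform on $2^m$ values, and $\Gamma_t=\frac1m\sum_jN_{t,j}$ by (3). Hoeffding's inequality gives
$$P^{(m)}(\mathcal D^c)\le(rm+1)e^{m/2}2^{-m}+re^{-\rho^2m/8}\le2re^{-\mu_r},$$
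where we used (10), $\mu_r\le3\sqrt m$ and $m\ge12^8$. Finally, $6r\le\sqrt m$, so the error is at least
$$P^{(m)}(\mathcal D)-\Pr(\mathcal D)\ge1-6re^{-2\sqrt m}\ge1-e^{-\sqrt m}.\qquad∎$$

The lower bound lets every user speak in every round, while the protocol in Theorem 1(i) hears from each user only once. We do not know whether speaking more than once gives a similar unbounded advantage when the number of rounds is unrestricted.
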